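# An Elementary FPTAS for Connectivity Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectivity interdiction asks for a set of edges, of total cost within a budget, whose deletion makes the minimum cut of a weighted graph as small as possible. For positive integer weights and costs, Huang, Obscura Acosta and Yingchareonthawornchai gave a deterministic fully polynomial-time approximation scheme (FPTAS). Cong and Tian simplified and accelerated it using Lagrangian duality. Both proofs import a bound on the number of near-minimum cuts and an algorithm for listing them.

We give a short proof of the original theorem, within its running time, that imports only textbook algorithms for minimum spanning trees and ordinary minimum cuts. The main step builds $O(m)$ spanning trees greedily, where $m$ is the number of edges. Given a close estimate of a positive optimum, a constant fraction of these trees meet the optimal cut in at most four edges.

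## 1 Introduction

An instance of *connectivity interdiction* [Zen14] consists of an undirected multigraph $G=(V,E)$, weights $w:E\to\mathbb Z_{>0}$, costs $c:E\to\mathbb Z_{>0}$ and a budget $b\in\mathbb Z_{>0}$. We may delete edges of total cost at most $b$, and we want the remaining graph to have a cut of small weight.

Only deletions inside that cut matter, which leads to the equivalent *$b$-free min-cut problem*. A *cut* is the set $\partial(S)$ of edges with exactly one end in $S$, where $\emptyset\ne S\subsetneq V$. A pair $(C,F)$ is *feasible* if $C$ is a cut, $F\subseteq C$ and $c(F)\le b$. Its *value* is $w(C\setminus F)$. We write $\mathsf{OPT}$ for the least value, and we fix an optimal pair $(C^*,F^*)$.

Throughout, $n=|V|\ge2$, $m=|E|\ge 1$, $w_{\max}=\max_e w(e)$, and $f(A)=\sum_{e\in A}f(e)$. Running times count arithmetic operations and comparisons. All numbers that we compute have bit length linear in that of the input.

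Zenklusen [Zen14] gave a PTAS and asked for an FPTAS. Two papers provide one, with ratio $1+\delta$.

- Huang, Obscura Acosta and Yingchareonthawornchai [HOY26] obtain time $O(\frac{m^2n^4}{\delta}\log(nw_{\max}b))$. They analyze an auxiliary problem, the normalized min-cut, to make $C^*$ a near-minimum cut under truncated weights. They then invoke a cut-counting theorem [Kar00], a cut-enumeration algorithm [NNI97] and a knapsack FPTAS [GL80].
- Cong and Tian [CT26] give the simplest proof of this result that we know, and the better time $\tilde O(m^2n^3/\delta)$. They truncate at an optimal Lagrange multiplier, which they find by parametric search [Meg79]. They also invoke a counting theorem [XY26], an enumeration algorithm [YWS10] and a knapsack FPTAS.

### 1.1 Our Results and Techniques

We reprove Theorem 1 of [HOY26]. Since $n\ge 2$, the bound below is within the one stated there.

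**Theorem 1 (FPTAS).** *Given an instance with arbitrary positive integer weights, costs and budget, and given $0<\delta\le1$, a deterministic algorithm finds a feasible pair of value at most $(1+\delta)\mathsf{OPT}$ in time $O\big(\frac{m^2n^4}{\delta}\log(2bw_{\max})\big)$.*

The contribution is the proof. It needs no auxiliary optimization problem, no duality, no parametric search, and no outside result on near-minimum cuts, tree packings or knapsack. We use only two algorithms without proof:

- Prim's algorithm finds a minimum spanning tree in $O(m+n^2)$ time.
- The Stoer–Wagner algorithm [SW97] finds a minimum cut in $O(m+n^3)$ time. We call it twice, during preprocessing.

We do not match the faster bound of [CT26], and we do not treat the unit-cost speedups of [HOY26].

**Our Proof Method.** We guess $\mathsf{OPT}$ itself, up to a factor $5/4$. An edge of the cut is either kept, using up part of the guess, or deleted, using up part of the budget. We charge it the smaller of these two fractions.

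**Definition 1.** For a guess $\theta>0$, the *capacity* of an edge $e$ is
$$x_\theta(e)=\min\Big\{\frac{w(e)}{\theta},\ \frac{c(e)}{b+1}\Big\}.$$

A greedy rule then produces spanning trees that use each edge at a rate not much above twice its capacity.

**Theorem 2 (Main).** *Suppose that $0<\theta\le\mathsf{OPT}\le\frac54\theta$. From $x_\theta$, Algorithm 1 builds spanning trees $T_1,\dots,T_{50m}$, with one minimum spanning tree computation each, such that $|C^*\cap T_i|\le4$ for at least $2m$ indices $i$.*

A cut is determined by its intersection with a spanning tree. So only $O(n^4)$ cuts can satisfy this conclusion, and sorting finds them. On each of them we choose $F$ by dynamic programming, and the same guess $\theta$ supplies the rounding scale.

**Other Related Work.** Several ingredients have earlier sources.

- Up to scaling, $x_\theta$ is the truncated weight function of [HOY26] and [CT26].
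- The decision form of our problem is the two-criteria "OR-version" of Armon and Zwick [AZ06], for which they report a pseudo-polynomial algorithm and an FPTAS. As we recall it, their argument also divides each criterion by its bound and then enumerates near-minimum cuts. We therefore claim no novelty for Lemma 1.
- Finding a cut through a tree that it crosses few times is Karger's idea [Kar00], and [HOY26] uses it for unit costs. Lemma 2 is the folklore dual form of the tree-packing bound that follows from [NW61].
- Greedy tree packing appears in [TK00], and it is studied with a quadratic potential in [HQC23]. Our potential argument follows the pattern of Blackwell's approachability theorem [Bla56] and of max-weight scheduling [TE92].
- Proposition 2 is the standard rounding argument for knapsack [IK75, GL80].

The step we have not seen elsewhere is the packing rule of Algorithm 1 with its analysis in Lemma 3. It accepts arbitrary positive capacities without sampling or rounding. It also needs so few trees that exhaustive search over them fits within the running time of Theorem 1.

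### 1.2 Organization

Section 2 proves Theorem 2, and Section 3 deduces Theorem 1. Section 4, which is not needed for the FPTAS, recovers the main structural theorem of [HOY26].

## 2 Spanning Trees That Rarely Cross the Optimal Cut

This section proves Theorem 2.

**Proof Outline.** For a good guess, every cut has capacity at least $1$, while $C^*$ has capacity at most $9/4$. The first fact makes minimum spanning trees short under any lengths. We use it to build trees that cross $C^*$ fewer than five times on average.

**Capacities of cuts.**

**Lemma 1.** *If $0<\theta\le\mathsf{OPT}$, then every cut $C$ has $x_\theta(C)\ge1$, and $x_\theta(C^*)\le\mathsf{OPT}/\theta+1$.*

*Proof.* Let $F$ consist of the edges of $C$ with $x_\theta(e)=c(e)/(b+1)$. Then
$$x_\theta(C)=\frac{w(C\setminus F)}{\theta}+\frac{c(F)}{b+1}.$$
If $c(F)\ge b+1$, the second term is at least $1$. Otherwise $(C,F)$ is feasible, and the first term is at least $\mathsf{OPT}/\theta\ge1$.

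For the upper bound, use $x_\theta(e)\le w(e)/\theta$ on $C^*\setminus F^*$ and $x_\theta(e)\le c(e)/(b+1)$ on $F^*$. ∎

**One tree.** In the next two lemmas, $x:E\to\mathbb R_{>0}$ is any function with $x(C)\ge1$ for every cut $C$. In particular, $G$ is connected.

**Lemma 2.** *A minimum spanning tree $T$ for lengths $y:E\to\mathbb R_{\ge0}$ satisfies $y(T)\le2\sum_{e\in E}x(e)y(e)$.*

*Proof.* For $s\ge0$, let $E_s=\{e:y(e)>s\}$, and let $k$ be the number of components of $(V,E\setminus E_s)$. Being minimum, $T$ contains a spanning tree of each component, so $|T\cap E_s|=k-1$.

If $k\ge2$, the boundaries of the components are $k$ cuts contained in $E_s$, and each edge lies in at most two of them. Hence $k\le2x(E_s)$. So $|T\cap E_s|\le2x(E_s)$ whether or not $k\ge 2$. Integrating over $s\in[0,\infty)$ proves the lemma. ∎

**Many trees.** Each edge carries a *debt* $q(e)$. Using the edge adds one unit of debt, and every round forgives up to $2x(e)$ units.

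> **Algorithm 1: Building the trees**
>
> **Input:** A connected graph, positive capacities $x$ and an integer $N\ge1$.
> **Output:** Spanning trees $T_1,\dots,T_N$, not necessarily distinct.
>
> Start with $q\equiv0$. For $i=1,\dots,N$:
> 1. Set $q(e)\leftarrow\max\{0,\,q(e)-2x(e)\}$ for every $e\in E$.
> 2. Let $T_i$ be a minimum spanning tree for the lengths $y(e)=(2q(e)+1)/x(e)$.
> 3. Set $q(e)\leftarrow q(e)+1$ for every $e\in T_i$.

**Lemma 3.** *For every $C\subseteq E$, the trees of Algorithm 1 satisfy*
$$\frac1N\sum_{i=1}^N|C\cap T_i|\ \le\ 2x(C)+\sqrt{\frac{2m\,x(C)}{N}}.$$

*Proof.* We track $\Phi=\sum_e q(e)^2/x(e)$. Fix a round, and let $p(e)$ be the debt of $e$ just after Step 1.

If $p(e)>0$, the debt before Step 1 was $p(e)+2x(e)$, so the term of $e$ dropped by $4p(e)+4x(e)$. If $p(e)=0$, that term did not grow. Thus Step 1 lowers $\Phi$ by at least $4p(E)$. By Lemma 2, Step 3 raises $\Phi$ by
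$$\sum_{e\in T_i}\frac{2p(e)+1}{x(e)}=y(T_i)\le2\sum_{e\in E}\big(2p(e)+1\big)=4p(E)+2m.$$
Each round therefore adds at most $2m$, and at the end $\Phi\le2mN$.

An edge $e$ is forgiven at most $2Nx(e)$ units in total. So it lies in at most $2Nx(e)+q(e)$ of the trees, where $q(e)$ is its final debt. Sum this over $e\in C$, and note that the Cauchy–Schwarz inequality gives
$$q(C)\le\sqrt{x(C)\,\Phi}\le\sqrt{2mN\,x(C)}.$$
Dividing by $N$ completes the proof. ∎

**Finishing the proof.**

*Proof of Theorem 2.* By Lemma 1, every cut has capacity at least $1$, and $x_\theta(C^*)\le9/4$. Lemma 3 with $N=50m$ bounds the average of $|C^*\cap T_i|$ by
$$4.5+\sqrt{4.5/50}=4.8.$$
So at most $4.8N/5=48m$ of the trees contain five or more edges of $C^*$. ∎

## 3 An FPTAS for Arbitrary Edge Costs

We now prove Theorem 1. Given $50m$ spanning trees, call a cut *frequent* if it shares at most four edges with at least $2m$ of them, counting repeated trees. We use two routine facts, proved at the end of the section.

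**Proposition 1.** *For any $50m$ spanning trees there are at most $25n^4$ frequent cuts, and they can be listed in $O(mn^5)$ time.*

**Proposition 2.** *Given a cut $C$, a number $\theta>0$ and $0<\delta\le1$, a dynamic program either fails or returns a feasible pair $(C,F)$, in $O(m^2/\delta)$ time. If $C=C^*$ and $\mathsf{OPT}\le\frac54\theta$, it returns a pair of value at most $\mathsf{OPT}+\delta\theta$.*

> **Algorithm 2: The FPTAS**
>
> **Input:** An instance $(G,w,c,b)$ and $0<\delta\le1$.
> **Output:** A feasible pair.
>
> 1. Find a cut $C$ of minimum cost. If $c(C)\le b$, return $(C,C)$.
> 2. Compute the minimum weight $\lambda$ of a cut.
> 3. For $j=0,1,\dots,\lceil\log_{5/4}(2bw_{\max})\rceil$, set $\theta=\lambda(4/5)^j$ and do the following.
>    - Run Algorithm 1 with $x=x_\theta$ and $N=50m$.
>    - Apply Proposition 2 to every frequent cut.
> 4. Return the best pair found.

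**Running Time.** Steps 1 and 2 take $O(m+n^3)$ time. If Step 1 does not return, then $G$ is connected, so $m\ge n-1$. Each guess costs $O(m(m+n^2))$ for the trees, $O(mn^5)$ for listing the frequent cuts, and $O(n^4m^2/\delta)$ for the dynamic programs. The last term dominates, and there are $O(\log(2bw_{\max}))$ guesses.

**Correctness.** If Step 1 returns, its pair has value $0$. Otherwise $\mathsf{OPT}\ge1$. Costs are positive integers, so $|F^*|\le b$, and hence
$$\mathsf{OPT}\le\lambda\le w(C^*)\le\mathsf{OPT}+bw_{\max}\le2bw_{\max}\,\mathsf{OPT}.$$
The guesses thus start at or above $\mathsf{OPT}$ and end at or below it. The first guess with $\theta\le\mathsf{OPT}$ also satisfies $\mathsf{OPT}\le\frac54\theta$.

For this guess, $C^*$ is frequent by Theorem 2. Proposition 2 then yields a pair of value at most $\mathsf{OPT}+\delta\theta\le(1+\delta)\mathsf{OPT}$. Every pair found, for any guess, is feasible. This proves Theorem 1. ∎

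It remains to prove the two propositions.

*Proof of Proposition 1.* Fix a root $r$, and represent each cut by the $n$-bit indicator vector of its side $S$ that avoids $r$. In a spanning tree $T$, a vertex lies in $S$ exactly when its path to $r$ contains an odd number of edges of $\partial(S)$. Hence each nonempty $U\subseteq T$ is the intersection of $T$ with exactly one cut, and one traversal of $T$ computes that cut's vector in $O(n)$ time.

Compute this vector for every tree $T_i$ and every $U\subseteq T_i$ with $1\le|U|\le4$. This gives at most $50mn^4$ vectors, and a cut $C$ appears once for each $i$ with $|C\cap T_i|\le4$. The frequent cuts are those that appear at least $2m$ times, so there are at most $25n^4$ of them. Radix sort finds them in $O(mn^5)$ time. ∎

*Proof of Proposition 2.* Write $C=\{e_1,\dots,e_t\}$. Put $u=\delta\theta/m$ and $\hat w(e)=\lfloor w(e)/u\rfloor$. For integers $0\le j\le t$ and $0\le k\le5m/(4\delta)$, let $A(j,k)$ be the least cost of a set $F\subseteq\{e_1,\dots,e_j\}$ with $\hat w(\{e_1,\dots,e_j\}\setminus F)\le k$. Then $A(0,k)=0$ and
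$$A(j,k)=\min\big\{A(j-1,k)+c(e_j),\ A(j-1,k-\hat w(e_j))\big\},$$
where entries with a negative second argument are $\infty$. Take the least $k$ with $A(t,k)\le b$ and trace back its set $F$. Fail if there is no such $k$. This takes $O(m^2/\delta)$ time.

Now suppose that $C=C^*$ and $\mathsf{OPT}\le\frac54\theta$. The integer $k^*=\hat w(C^*\setminus F^*)$ satisfies $k^*\le\mathsf{OPT}/u\le5m/(4\delta)$, and $A(t,k^*)\le c(F^*)\le b$. So the program finds some $k\le k^*$. Rounding loses less than $u$ per edge, and therefore
$$w(C^*\setminus F)\le u(k+m)\le\mathsf{OPT}+\delta\theta.\qquad ∎$$

## 4 The Normalized Min-cut Theorem

For completeness we also derive Theorem 4 of [HOY26], the structural result behind their algorithms. The argument condenses theirs along the lines of Lemma 1.

Let $\mathsf{OPT}^N$ be the minimum of $w(C\setminus F)/(b+1-c(F))$ over feasible pairs, attained by $(C^N,F^N)$.

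**Theorem 3 ([HOY26]).** *Let $0<\varepsilon\le1/100$ and $(1-\varepsilon)\mathsf{OPT}^N\le\tau\le\mathsf{OPT}^N$. Put $\tilde w(e)=\min\{w(e),\tau c(e)\}$, and let $\mu$ be the minimum $\tilde w$-weight of a cut.*

1. *We have $\tilde w(C^*)\le(2+2\varepsilon)\mu$.*
2. *Let $\alpha$ be $2-4\varepsilon$ or $1.5-2\varepsilon$. If $\tilde w(C^*)>\alpha\mu$, then $\tilde w(C^N)\le\alpha\mu$ and $w(C^N\setminus F^N)\le\mathsf{OPT}/((\alpha-1)(1-\varepsilon))$. The resulting ratios are $1+O(\varepsilon)$ and $2+O(\varepsilon)$, respectively.*

*Proof.* Put $\theta=(b+1)\tau$ and $g(C,F)=w(C\setminus F)+\tau c(F)$, so that $\tilde w(C)=\min_{F\subseteq C}g(C,F)$. We always have $g(C,F)\ge\theta$. This is clear if $c(F)\ge b+1$, and otherwise it follows from $\tau\le\mathsf{OPT}^N$. Hence $\mu\ge\theta$.

Next, $g(C^N,F^N)\le(b+1)\mathsf{OPT}^N\le\theta/(1-\varepsilon)$. Therefore
$$\tilde w(C^N)\le\frac{\theta}{1-\varepsilon}\le\alpha\mu,\qquad\mathsf{OPT}\le w(C^N\setminus F^N)\le\frac{\theta}{1-\varepsilon}.$$
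Finally, $\tilde w(C^*)\le g(C^*,F^*)\le\mathsf{OPT}+\theta\le(2+2\varepsilon)\mu$, which is part 1. If $\tilde w(C^*)>\alpha\mu$, the same chain gives $\theta<\mathsf{OPT}/(\alpha-1)$, and part 2 follows from the display. ∎

## References

[AZ06] A. Armon and U. Zwick. Multicriteria global minimum cuts. *Algorithmica*, 46(1):15–26, 2006.

[Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6(1):1–8, 1956.

[CT26] Y. Cong and K. Tian. A Lagrangian approach to interdiction of linear minimization problems. arXiv:2604.23334, 2026.

[GL80] G. Gens and E. Levner. Complexity of approximation algorithms for combinatorial problems: a survey. *SIGACT News*, 12(3):52–65, 1980.

[HOY26] C.-C. Huang, N. Obscura Acosta, and S. Yingchareonthawornchai. An FPTAS for connectivity interdiction. *Math. Program.*, 216:605–626, 2026. Preliminary version in IPCO 2024. Theorem numbers follow the full preprint.

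[HQC23] E. Harb, K. Quanrud, and C. Chekuri. Convergence to lexicographically optimal base in a (contra)polymatroid and applications to densest subgraph and tree packing. In *ESA*, 2023.

[IK75] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22(4):463–468, 1975.

[Kar00] D. R. Karger. Minimum cuts in near-linear time. *J. ACM*, 47(1):46–76, 2000.

[Meg79] N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.*, 4(4):414–424, 1979.

[NNI97] H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM J. Discrete Math.*, 10(3):469–481, 1997.

[NW61] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36:445–450, 1961.

[SW97] M. Stoer and F. Wagner. A simple min-cut algorithm. *J. ACM*, 44(4):585–591, 1997.

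[TE92] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control*, 37(12):1936–1948, 1992.

[TK00] M. Thorup and D. R. Karger. Dynamic graph algorithms with applications. In *SWAT*, 2000.

[XY26] C. Xu and M. Yang. Sharp bounds on the number of small cuts. arXiv:2609.10255, 2026, as cited in [CT26].

[YWS10] L.-P. Yeh, B.-F. Wang, and H.-H. Su. Efficient algorithms for the problems of enumerating cuts by non-decreasing weights. *Algorithmica*, 56(3):297–312, 2010.

[Zen14] R. Zenklusen. Connectivity interdiction. *Oper. Res. Lett.*, 42(6–7):450–454, 2014.
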